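# The price of dropping the ellipsoid: query bounds for chance constrained voltage regulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. learn the feasible region of a chance constrained voltage regulation problem from a yes/no oracle. Their logarithmic query bound assumes that the region is an ellipsoid. We determine when a logarithmic bound survives if the noise is arbitrary, subject only to one operating point being known to be risk-free. The learned set must come within $\tau$ of every feasible point, and it may exceed the prescribed risk $\delta<1/(2B+3)$ by a factor $B$.

For a fixed number $d\ge2$ of buses, $O(\log(1/\tau))$ queries suffice if and only if $B\ge2$. If $\frac{2k+2}{2k+1}<B<\frac{2k}{2k-1}$ for an integer $k\ge1$, the optimal number of queries is $\tau^{-\min\{k,d/2\}+o(1)}$. For $B=1$ it is $\Theta(\tau^{-(d-1)})$. For fixed $\tau$ and growing $d$, polynomially many queries suffice exactly when $B=\Omega(d/\log d)$. The lower bounds hold for randomized algorithms with any class of models.

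## I. INTRODUCTION

Distributed generation makes bus voltages random. A chance constraint limits the probability that some voltage leaves its band, and so defines a feasible region of reactive power settings. An explicit model of this region is useful because it can be reused when the objective changes.

Li, Jin, Xiong, Wang, Sangiovanni-Vincentelli and Zhang [1] build such a model without knowing the noise distribution. They ask an oracle whether chosen settings are feasible and fit an ellipsoid to the answers. If the true region is an ellipsoid and the queries are well conditioned, they state that $O(d^2\log(1/\tau))$ queries give accuracy $\tau$. For other regions their evidence is numerical.

We ask how far this guarantee can be extended by any method that uses the same oracle. The answer depends on how much extra risk the model may contain. Let $B$ be the permitted ratio between the risk of a point of the model and the risk level that the oracle tests. Assuming a risk-free starting point and a risk level below $1/(2B+3)$, our contributions are:

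- **A threshold at $B=2$.** In fixed dimension $d\ge2$, logarithmically many queries suffice for $B\ge2$. Every $B<2$ requires $\Omega(1/\tau)$ queries.
- **A staircase below the threshold.** We find the exponent of $1/\tau$ for every $B$ other than $4/3,6/5,8/7,\dots$. For fixed $B>1$ it stays bounded as $d$ grows.
- **The dependence on the number of buses.** Searching each axis separately and applying the union bound gives $B=d$. Polynomially many queries improve this by a factor of order $\log d$, and no more.

Section II describes the system and Section III defines the learning problem. Section IV gives two querying procedures and the theorems. Section V constructs the hard instances, and Section VI concludes. Proofs are in the Appendix.

### A. Prior results

When a discrete distribution is given explicitly, regions of this kind are described by $p$-efficient points, whose enumeration is studied in [2]. Identifying an arbitrary monotone set from membership queries is classical, and a large antichain gives the standard lower bound (see [3] for the Boolean case). Our case $B=1$ is an instance of that argument and is included for comparison.

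Other work uses a stronger oracle. Level sets are approximated from function values in [4]. Multivariate distribution functions with bounded density are learned in [5] from one bit about a fresh sample per query, so repeating a query estimates a value. Our risk function is submodular on each orthant, and monotone submodular set functions can be approximated within $O(\sqrt d\log d)$ from polynomially many values [6]. The oracle of [1] only compares the risk with one fixed level, so these algorithms do not apply to it.

The closest precedents for the factor $2$ are combinatorial. Bárány and Lehel [7] show that a compact set in $\mathbb R^d$ is covered by the boxes spanned by pairs from a subset of bounded size. Alon et al. [8] bound dominating sets in majority tournaments. Our first procedure turns their majority comparison into a query algorithm. It also uses the standard fact that a submodular function is a maximum of additive ones [9]. The lower bound in Theorem 2 hides a random set, as in [6] and [10]. We know of no earlier result resembling the staircase.

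## II. Problem Set-up

### A. Power flow model

As in [1], the voltage deviations on a radial feeder with $d$ non-reference buses are
$$v=\mathbf Rp+\mathbf Xq+\epsilon,\qquad \epsilon=\mathbf R\,\Delta p .$$
Here $q$ is the controlled reactive injection and $\Delta p$ is random. With positive line resistances and reactances, $\mathbf R$ and $\mathbf X$ are invertible. Hence $q$ can produce any voltage shift, and $\epsilon$ can have any distribution. Our results therefore apply to every such feeder.

### B. The chance constraint

Let $q_0$ be the starting point of the algorithm. Use $x=\mathbf X(q-q_0)$ as the variable, absorb the nominal voltages into $\epsilon$, and rescale each band to $[-1,1]$. The risk and the feasible region are
$$r(x)=\Pr\{x+\epsilon\notin[-1,1]^d\},\qquad K_\delta=\{x:r(x)\le\delta\}.$$
In the notation of [1], $r=1-g$ and $\delta=1-\alpha$.

**Assumption 1:** $r(0)=0$.

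Restricting to such instances only strengthens the lower bounds. Remark 1 relaxes the assumption for the upper bounds.

## III. The learning problem

**Oracle:** Given $x$, the oracle answers *yes* if $r(x)\le\delta$ and *no* otherwise.

A set $L\subset\mathbb R^d$ is a **$(B,\tau)$-model** if
$$L\subseteq K_{B\delta}\qquad\text{and}\qquad K_\delta\subseteq L+[-\tau,\tau]^d. \tag{1}$$
The shape of $L$ is unrestricted. Suppose a cost is $1$-Lipschitz in $\|\cdot\|_\infty$. Then its infimum over $L$ is at most the chance constrained optimum plus $\tau$, and every point of $L$ has risk at most $B\delta$.

Let $Q(d,B,\tau)$ be the least $N$ for which some randomized adaptive algorithm with at most $N$ queries outputs a $(B,\tau)$-model with probability at least $2/3$. It must do so for every noise that satisfies Assumption 1 and, as in [1], has a continuous density. Only queries are counted. Throughout,
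$$d\ge2,\qquad B\ge1,\qquad 0<\tau\le\tfrac1{16},\qquad 0<\delta<\tfrac1{2B+3}.$$

## IV. Querying procedure

Under Assumption 1, feasible points lie in $[-2,2]^d$, and moving a coordinate toward zero never increases the risk. We treat each orthant separately and describe the positive one.

Put $m=\lfloor2/\tau\rfloor$ and $\mathcal L=\{0,\dots,m\}^d$. To *query* $y\ge0$ means to ask the oracle about $\tau\lfloor y\rfloor$. A point $z\in\mathcal L$ is *refuted* if some query $y$ with $\lfloor y\rfloor\le z$ was answered no.

Both procedures output the points $\tau z$ with $z$ unrefuted. Rounding a feasible point toward zero gives an unrefuted point, so the second condition in (1) always holds. The task is to refute every $z$ with $r(\tau z)>B\delta$.

### A. Quantile search

Fix a probability vector $w$ on $[d]=\{1,\dots,d\}$ and a number $\beta$. Call $z$ *covered* if some queried yes-point $y$ has $w(\{i:y_i\ge z_i\})\ge\beta$.

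**Algorithm 1** (parameters $w,\beta,n$). Repeat the following while the set $V$ of lattice points that are neither refuted nor covered is nonempty.

1. For each $i$, sort $V$ by coordinate $i$, breaking ties arbitrarily. Cut it into at most $n$ consecutive groups of size at most $\lceil|V|/n\rceil$.
2. For $z\in V$, let $z_i^-$ be the least $i$-th coordinate in its group for coordinate $i$.
3. Query all the points $z^-$. There are at most $n^d$ of them.

### B. Box search

Fix integers $H,\Lambda\ge2$ with $H$ dividing $\Lambda$. To *visit* a box $\prod_i[a_i,b_i]$, cut each side into $\Lambda$ equal intervals and query all grid points. Index the grid points by $\lambda\in\{0,\dots,\Lambda\}^d$, and the cells by their lower corners $\kappa\in\{0,\dots,\Lambda-1\}^d$. For $J\subseteq[d]$ put
$$O(\kappa,J)=\{\lambda:\ \lambda_i>\kappa_i\text{ exactly when }i\in J\}.$$
The *type* of $\kappa$ records, for each $J$, whether the answers on $O(\kappa,J)$ are all yes, all no, or mixed. For $G\subseteq[d]$, the *$G$-block* of $\kappa$ is $(\lfloor\kappa_iH/\Lambda\rfloor)_{i\in G}$.

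For each type and each nonempty $G$, choose an inclusion-maximal list of cells of that type in which any two cells differ in every coordinate of $G$ and have different $G$-blocks. Discard lists longer than $dH$. The *children* of the box are obtained as follows.

- **(A)** Replace one side by any of its $\Lambda$ intervals.
- **(B)** For a cell in a list for $G$ and one $i\in G$, replace side $i$ by the cell's interval.
- **(C)** For a cell in a list for $G$, restrict all sides in $G$ to its $G$-block. Each of these sides shrinks by the factor $H$.

**Algorithm 2** (parameters $H,\Lambda,n_A,n_B,n_C$). Starting from $[0,m+1]^d$, visit every box reachable by at most $n_A$, $n_B$ and $n_C$ steps of the respective kinds.

### C. Main result

Put $B_k=\frac{2k}{2k-1}$, so that $B_1=2$, $B_2=4/3$ and $B_3=6/5$.

**Theorem 1.** *Under the conditions of Section III, fix $d$, $B$ and $\delta$, and let $\tau\to0$.*

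*(a) If $B\ge2$, then $Q=\Theta(\log(1/\tau))$.*

*(b) Let $k\ge1$ be an integer and $e=\min\{k,d/2\}$. If $B<B_k$, then $Q=\Omega(\tau^{-e})$. If $B>B_{k+1}$, then*
$$Q\le\tau^{-e}\exp\!\big(O(\log^{2/3}(1/\tau))\big).$$

*(c) If $B=1$, then $Q=\Theta(\tau^{-(d-1)})$.*

For example, a feeder with $d=12$ has the following exponents of $1/\tau$.

| $B$ | $1$ | $(1,\frac{12}{11})$ | $(\frac{12}{11},\frac{10}9)$ | $(\frac{10}9,\frac87)$ | $(\frac87,\frac65)$ | $(\frac65,\frac43)$ | $(\frac43,2)$ | $\ge2$ |
|---|---|---|---|---|---|---|---|---|
| exponent | 11 | 6 | 5 | 4 | 3 | 2 | 1 | 0 |

**Theorem 2.** *Under the conditions of Section III, $Q\ge\frac14\,2^{d/(2B+2)}$. If $B\ge8$, then also*
$$Q\le d\,2^{C(1+d/B)}\log(1/\tau)$$
*for an absolute constant $C$.*

All upper bounds are deterministic and need no density. They therefore also apply to the sample-average oracle of [1], with risk measured under the empirical distribution.

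**Remark 1.** Suppose $r(0)=\delta_0<\delta$. With the numbers of queries in Theorem 1(a), 1(b) and Theorem 2, the procedures return a set $L\subseteq K_{B\delta+\delta_0}$ that comes within $\tau$ of every point of $K_{\delta-\delta_0}$. For 1(b) this requires $\delta_0\le\eta\delta$, where $\eta>0$ depends only on $d,B,k$. The proof is in Appendix A.

## V. Hard instances

A *coverage function* on a lattice $\{0,\dots,m\}^d$ is a function
$$f(y)=\sum_\omega c_\omega\mathbf 1\{y\not\le\omega\},\qquad c_\omega\ge0,$$
where $\omega$ ranges over the lattice. Each $\omega$ will be a noise scenario of probability $\delta c_\omega$, so that $\delta f$ is the risk. A *down-set* is a set that contains every lattice point below any of its points.

Two buses show the idea. Let $D=\{y_1+y_2<m\}$. For positive $z$ with $z_1+z_2=m$, put
$$f_z(y)=\mathbf 1\{y_1\ge z_1\}+\mathbf 1\{y_2\ge z_2\}.$$
Then $f_z\le1$ on $D$, $f_z\ge1$ off $D$, and $f_z(z)=2$. After a small perturbation, answers that follow $D$ are consistent with risk almost $2\delta$ at $z$. Until $z$ is queried, they are also consistent with $z$ being feasible. We now nest this example.

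Let $m+1=(M+1)^2$, and write each coordinate as two digits in $\{0,\dots,M\}$. A *schedule* is a sequence of $T$ pairs of distinct coordinates, called *stages*, in which each coordinate occurs twice or never. The first occurrence of a coordinate reads its leading digit, and the second reads its other digit.

Let $\sigma_t(y)$ be the sum of the two digits read at stage $t$, minus $M+1$. Define
$$D=\{y:\ (\sigma_1(y),\dots,\sigma_T(y))\text{ is nonzero and its first nonzero entry is negative}\}.$$
A *needle* is a point whose $\sigma_t$ all vanish and whose unused coordinates are zero. There are $M^T$ needles. A *run* is a coordinate together with a maximal interval of consecutive stages that contain it.

**Proposition 1.** *The set $D$ is a down-set containing $0$, and each point outside $D$ lies below at most one needle. If the schedule has $n$ runs, then for each needle $z$ there is a coverage function $f_z\le2$ such that $f_z\le1$ on $D$, $f_z\ge1$ off $D$, and $f_z(z)=n/(n-1)$.*

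We use two schedules.

| Schedule | Stages | $T$ | Runs |
|---|---|---|---|
| Matching ($2k\le d$) | $(1,2),(1,2),\dots,(2k-1,2k),(2k-1,2k)$ | $2k$ | $2k$ |
| Cycle | $(1,2),(2,3),\dots,(d,1)$ | $d$ | at most $d+1$ |

## VI. Conclusion

Given a risk-free starting point, a logarithmic dependence on $\tau$ can be had without any assumption on shape exactly when the model may double the risk. Below that factor the cost is polynomial in $1/\tau$, with the exponents of Theorem 1.

At $B=B_k$ with $k\ge2$ and $d>2k-2$, we prove only that the exponent lies between $k-1$ and $\min\{k,d/2\}$. The procedures have very large constants and are meant to show that the lower bounds are sharp. The hard instances have sharply peaked densities, and their regions need not be convex. The corresponding question for log-concave noise is not settled here.

## Appendix

For the upper bounds, write $\mu=\Pr/\delta$ and, for real $y\ge0$,
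$$U_i(t)=\{\epsilon\in[-1,1]^d:\ \epsilon_i+\tau\lfloor t\rfloor>1\},\qquad E(y)=\bigcup_iU_i(y_i),\qquad f(y)=\mu(E(y)).$$
Then
$$\delta f(y)\le r(\tau\lfloor y\rfloor)\le\delta f(y)+r(0). \tag{2}$$
Under Assumption 1 it is therefore enough to refute every $z$ with $f(z)>B$.

### A. Proofs of Theorems 1 and 2

We use Lemmas 1–3 below.

*Proof of Theorem 1.* **(a)** The upper bound is Lemma 2.

For the lower bound, take noise supported within $\ell_\infty$-distance $\tau/4$ of $(s,0,\dots,0)$, where $s\in2\tau\mathbb Z\cap[0,\frac12]$. Since $B\delta<1$, every model has $\sup_{x\in L}x_1\in[1-s-\frac54\tau,\,1-s+\frac14\tau]$. These intervals are disjoint, and there are at least $1/(4\tau)$ of them. For each random seed, $N$ queries allow at most $2^N$ outputs. Hence $2^N\ge1/(6\tau)$.

**(b)** The upper bound is Lemma 3.

For the lower bound, take the largest $M$ with $4(M+1)^2\le1/\tau$. Use the matching if $2k\le d$ and the cycle otherwise. In both cases $T=2e$ and there are $n\le2k$ runs, so $n/(n-1)\ge B_k>B$. Proposition 1 and Lemma 1 give $Q\ge M^{2e}/4=\Omega(\tau^{-e})$.

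**(c)** The feasible points of a two-dimensional slice of $\mathcal L$ form a down-set. Walking along its boundary determines it with at most $2m+2$ queries, and there are $(m+1)^{d-2}$ slices.

For the lower bound, take $m+1=\lfloor1/(4\tau)\rfloor$. Apply Lemma 1 with $D=\{\sum_iy_i<m\}$, $\mathcal N=\{\sum_iy_i=m\}$, and $f_z=u_D$ from (3) below. Here $p=1/|\mathcal N|$ and $|\mathcal N|=\Omega(m^{d-1})$. ∎

*Proof of Theorem 2.* Put $b=\lfloor B\rfloor+1$ and $k=\lfloor d/(2b)\rfloor$. If $k=0$, the lower bound follows from $Q\ge1$, which the argument in (a) gives for every $B$.

Otherwise take $m=1$, and let $|y|$ count the ones among the first $2bk$ coordinates. Let $D=\{|y|\le k\}$ and $f_z(y)=|y|/k\le2B+2$. Let $\mathcal N$ consist of the points with $|z|=bk$ and all remaining coordinates zero, so that $f_z(z)=b>B$. A point outside $D$ has at least $k+1$ ones, so it lies below at most a fraction $2^{-(k+1)}$ of $\mathcal N$. Lemma 1 gives the lower bound.

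For the upper bound, split the coordinates into at most $\min\{d,\lfloor B/8\rfloor\}$ parts of size at most $1+16d/B$. Apply Lemma 2 with factor $8$ to each part, with the other coordinates set to zero. Output the product of the models. Each of its points has risk at most $B\delta$ by the union bound. The projections of a feasible point are feasible, so the second condition in (1) holds too. ∎

*Proof of Remark 1.* By (2), a point with $f>1$ is answered no, and a point with $f\le1-\delta_0/\delta$ is answered yes. Lemma 2 uses only the first fact. Lemma 3 also uses the second, for $f\le1-\eta$. So unrefuted points have $f\le B$, and risk at most $B\delta+\delta_0$. For the product model, use the subadditivity of $f$ across the parts.

If $r(x)\le\delta-\delta_0$, then $x\in[-2,2]^d$, and every point of the box spanned by $0$ and $x$ has risk at most $r(0)+r(x)\le\delta$. Thus the rounding of $x$ is never refuted. ∎

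### B. Proof of Proposition 1

Suppose $y\le y'$ and their read digits first differ at stage $t$. A digit that differs at this stage is the first differing digit of its coordinate, so it is larger in $y'$. Hence $\sigma(y)$ is lexicographically smaller than $\sigma(y')$. It follows that $D$ is a down-set and that every point strictly below a needle lies in $D$. Clearly $0\in D$.

Fix a needle $z$. Consider a run of coordinate $i$ over stages $s,\dots,s'$. Say that it *fires* at $y$ if at least one of the following holds.

1. The digits of $y_i$ read through stage $s'$ are lexicographically at least those of $z_i$.
2. For some coordinate $j$, the digits of $y_j$ read before stage $s$ are lexicographically greater than those of $z_j$.

All read digits of $z$ are positive. So firing is a union of conditions $y_j\ge c$ with $c\ge1$, and its indicator has the form $\mathbf 1\{y\not\le\omega\}$. Let $f_z(y)$ be the number of firing runs divided by $n-1$. This is a coverage function bounded by $2$. If $y$ has the same read digits as $z$, then $y\notin D$ and all runs fire.

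Otherwise let $t$ be the first stage at which $y$ and $z$ differ. Then $\sigma_s(y)=0$ for $s<t$.

If $y\in D$, then $\sigma_t(y)\le0$, so some digit at stage $t$ is smaller than in $z$. The run that reads this digit satisfies neither condition. Hence $f_z(y)\le1$.

If $y\notin D$, then $\sigma_t(y)\ge0$, so some digit at stage $t$ is larger than in $z$. Its run fires by condition 1, as do all runs that end before $t$. All runs that start after $t$ fire by condition 2. Only the other run through stage $t$ can fail to fire. Hence $f_z(y)\ge1$. ∎

### C. Lemma 1 and its proof

**Lemma 1.** *Let $D\ni0$ be a down-set in $\{0,\dots,m\}^d$, and let $\mathcal N$ be a nonempty set of lattice points outside $D$. Suppose that each point outside $D$ lies below at most a fraction $p$ of $\mathcal N$. Suppose also that each $z\in\mathcal N$ has a coverage function $f_z\le2B+2$ with $f_z\le1$ on $D$, $f_z\ge1$ off $D$, and $f_z(z)>B$. Then $Q\ge1/(4p)$ whenever $\tau\le1/(4(m+1))$.*

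*Proof.* **Strict inequalities.** For a nonempty down-set $D'$, define
$$u_{D'}(y)=\Big(1+\frac1{|D'|}\Big)\frac1{|D'|}\sum_{\omega\in D'}\mathbf 1\{y\not\le\omega\}. \tag{3}$$
This coverage function is at most $2$. It is less than $1$ on $D'$ and greater than $1$ off $D'$.

For small $\gamma>0$, the function $g_z=(1-\gamma)f_z+\gamma u_D$ is less than $1$ on $D$, greater than $1$ off $D$, and greater than $B$ at $z$. Let $g_z'=u_{D\cup\{y:\,y\le z\}}$, so that $g_z'(z)<1$.

**Realization by noise.** Put $h=1/(m+1)$. Let $g$ be one of these functions, with coefficients $c_\omega$. We may omit $\omega=m\mathbf 1$, and then $\sum c_\omega=g(m\mathbf 1)\le2B+2$.

Let the noise equal $h(m\mathbf 1-\omega)$ with probability $\delta c_\omega$, and $0$ with the remaining probability, which exceeds $\delta$. Points outside $[-1,1]^d$ are then infeasible. Inside that cube,
$$r(x)=\delta\,g(y(x)),\qquad y_i(x)=\max\{0,\lceil x_i/h\rceil-1\}.$$
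So all the $g_z$ give the same oracle, which we call the reference oracle. The oracle of $g_z'$ differs from it only where $y(x)\le z$ and $y(x)\notin D$.

**Continuous densities.** Fix an algorithm with $N$ queries. For each seed it has finitely many possible query points. By Fubini's theorem there is $s\in[0,h/10]$ such that, almost surely, none of them has a coordinate in $h\mathbb Z-s$. Choose $0<\rho\le h/10$ so that, with probability at least $11/12$, all their coordinates are farther than $\rho$ from this set. Call such seeds good.

Add $s\mathbf 1+\zeta$ to the noise of each instance, where $\zeta$ is independent and has a continuous density supported in $[-\rho,\rho]^d$. The new noise has a continuous density and satisfies Assumption 1. For a good seed, each query $x$ receives the answer that the original instance gives at $x+s\mathbf 1$.

**Indistinguishability.** Let $x^z=h(z+\frac12\mathbf 1)$. Since $\tau+s+\rho<h/2$, the new risk equals $\delta g(z)$ throughout $x^z+[-\tau,\tau]^d$. A model for $g_z$ must avoid this cube, and a model for $g_z'$ must meet it. So the two executions with a common seed must differ with probability at least $1/3$.

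For a good seed, they differ only if the execution against the shifted reference oracle asks about a point whose lattice point lies below $z$ and outside $D$. Averaged over $z\in\mathcal N$, this has probability at most $Np$. Thus $Np+\frac1{12}\ge\frac13$. ∎

### D. Lemma 2 and its proof

**Lemma 2.** *A $(2,\tau)$-model can be found with $O_d(\log(1/\tau))$ queries, and an $(8,\tau)$-model with $2^{O(d)}\log(1/\tau)$ queries.*

*Proof.* Consider one round of Algorithm 1, and let $V'$ be the set that remains after it. If $|V|\le n$, then $z^-=z$ for all $z\in V$, and $V'$ is empty. Otherwise each group has at most $2|V|/n$ points.

Take $z,y\in V'$. Neither is refuted, so $z^-$ and $y^-$ are yes-points. In a coordinate where their groups differ, $z_i^-\ge y_i$ or $y_i^-\ge z_i$. Neither point is covered, so the coordinates in which they share a group have weight greater than $1-2\beta$.

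- Let $\beta=\frac12$ and $n=4d$. Every $y\in V'$ shares some group with a fixed $z\in V'$, so $|V'|\le2d|V|/n=|V|/2$.
- Let $\beta=\frac14$ and $n=8$. Summing the shared weight over $y\in V'$ gives $|V'|/2\le2|V|/n$, so again $|V'|\le|V|/2$.

In both cases the algorithm stops within $d\log_2(m+1)+1$ rounds.

For $z$ with $f(z)>0$, define the probability vector
$$w_i^z=\mu\Big(U_i(z_i)\setminus\bigcup_{j<i}U_j(z_j)\Big)\Big/f(z).$$
Every yes-point $y$ satisfies
$$1\ge f(y)\ge f(z)\,w^z(\{i:y_i\ge z_i\}). \tag{4}$$

For $\beta=\frac12$, covering depends on $w$ only through the family $\{J:w(J)\ge\frac12\}$. Run the algorithm for one $w$ representing each of these finitely many families. If $f(z)>2$, then (4) shows that $z$ is never covered in the execution for the family of $w^z$. So $z$ is refuted.

For $\beta=\frac14$, run the algorithm for the normalization of every nonnegative integer vector with sum in $[d,2d]$. There are at most $\binom{3d}d\le8^d$ such vectors, and $(\lfloor2dw_i^z\rfloor)_i$ is one of them. A set carrying a quarter of its weight has $w^z$-weight at least $1/8$. By (4), every $z$ with $f(z)>8$ is refuted.

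Repeating in all orthants costs a factor $2^d$. ∎

### E. Lemma 3 and its proof

**Lemma 3.** *Let $B>B_{k+1}$, $e=\min\{k,d/2\}$ and $\ell=\log_2(2m+2)$. With suitable parameters, Algorithm 2 refutes every $z\in\mathcal L$ with $f(z)>B$, using $2^{e\ell+O(\ell^{2/3})}$ queries. The implied constant depends on $d,B,k,\delta$.*

*Proof.* Let $\eta>0$ be sufficiently small in terms of $d,B,k$. Set $H=2^{\lceil\ell^{1/3}\rceil}$, $\Lambda=2^{\lceil\ell^{2/3}\rceil}$ and
$$n_A=\frac{d^2}{\delta\eta},\qquad n_B=d\Big(1+\frac\ell{\log_2\Lambda}\Big),\qquad n_C=e\Big(1+\frac\ell{\log_2H}\Big).$$
A box has $d\Lambda$ children of kind (A) and $O_d(H)$ children of the other kinds. The number of queries is therefore at most
$$(\Lambda+1)^d\;2^{O(n_A+n_B+n_C)}\,\Lambda^{n_A}H^{n_B+n_C}=2^{e\ell+O(\ell^{2/3})}.$$

Fix $z$ with $W=f(z)>B$, and put $z^*=z+\frac12\mathbf 1$. We construct a path of children, all containing $z^*$, that stops only at a box whose visit refutes $z$. We then show that the path respects the three budgets, so the algorithm visits all its boxes.

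Call coordinate $i$ *live* in a box on the path if $b_i-a_i\ge\frac12$. If $i$ is not live, then $U_i$ is constant on $[a_i,b_i]$.

**Step 1: tight sets.** Call a nonempty $S\subseteq[d]$ *tight* for a type if there is $I$, disjoint from $S$, such that the type is all yes on $I$ and all no on $I\cup S$.

> $(*)$ If $S$ is tight for a type, then no two cells $\kappa,\kappa'$ of that type have $\kappa_i<\kappa_i'$ for all $i\in S$.

Otherwise, take the index equal to $\kappa_i'$ on $S$, to $\Lambda$ on $I$, and to $0$ elsewhere. It lies in both $O(\kappa',I)$ and $O(\kappa,I\cup S)$, so its answer would be both yes and no.

**Step 2: reduction to a set function.** In the current box, let $\kappa$ be a cell containing $z^*$. If $O(\kappa,\emptyset)$ contains a no-point, then $z$ is refuted and the path stops. Assume that it is all yes.

If restricting some side $i$ to the cell's interval lowers $\mu(U_i(b_i)\setminus U_i(a_i))$ by more than $\eta/d$, take that (A)-step. The sum of these quantities over $i$ starts at most at $d/\delta$ and never increases. So there are at most $n_A$ such steps.

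Otherwise define
$$A=E(a),\qquad F_i=A\cup U_i(b_i),\qquad \phi(J)=\mu\Big(A\cup\bigcup_{i\in J}F_i\Big).$$
The function $\phi$ is monotone and submodular. At every grid point of $O(\kappa,J)$, the value of $f$ is within $\eta$ of $\phi(J)$. Hence $O(\kappa,J)$ is all no if $\phi(J)>1+\eta$, and all yes if $\phi(J)\le1-2\eta$.

By the pigeonhole principle, choose $\theta\in\{\eta,4\eta,\dots,4^{2^d}\eta\}$ such that $\phi$ has no value in $(1+\theta,1+4\theta]$. Call $J$ *high* if $\phi(J)>1+\theta$. The empty set is not high. The set $[d]$ is high, because $\phi([d])\ge W>B$ and $\eta$ is small. All members of a minimal high set are live.

**Step 3: choosing the next box.** Tightness now refers to the type of $\kappa$.

*Case 1: $\{i\}$ is tight for some live $i$.* By $(*)$, all cells of this type have the same $i$-th coordinate. The list for $G=\{i\}$ gives a (B)-child containing $z^*$.

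*Case 2: three live coordinates are pairwise tight.* Let $G$ consist of them. Among three nonzero differences, two have the same sign. So by $(*)$, any two cells of this type agree somewhere in $G$. The list for $G$ has one cell, and it gives a (B)-child containing $z^*$.

*Case 3: neither case applies.* No singleton is high, since it would be live and tight.

Suppose a minimal high set $J$ had at least three members. For distinct $i,j\in J$, submodularity gives
$$\phi(J\setminus\{i,j\})\le\phi(J\setminus\{i\})+\phi(J\setminus\{j\})-\phi(J)<1-2\theta.$$
All pairs in $J$ would then be tight, which is Case 2. So all minimal high sets are pairs.

Let $\Gamma$ be the graph of high pairs. It has an edge, and its edges are tight and have live endpoints. It has no triangle, since Case 2 fails. Every non-isolated vertex $c$ has $\phi(\{c\})>1-2\eta$, since otherwise a neighbor of $c$ would fall under Case 1. Consequently,
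$$\mu(F_{c'}\setminus F_c)\le3\theta\quad\text{if $c$ is non-isolated and $c'$ is not adjacent to $c$.} \tag{5}$$

Choose an edge $ij$, and let $G$ be the union of the neighborhoods of $i$ and $j$. It contains $i$ and $j$, is connected, and consists of live coordinates.

Consider two cells in the list for $G$. By $(*)$, their differences have opposite signs at the two ends of each edge in $G$. So when the list is sorted by coordinate $i$, every coordinate in $G$ is monotone. The $G$-blocks are distinct, so the list has at most $1+d(H-1)$ cells and is not discarded.

By maximality, $\kappa$ shares either a coordinate in $G$ or its $G$-block with a listed cell. This gives a (B)-child or a (C)-child containing $z^*$.

Each (B)-step in these three cases shrinks a live side by the factor $\Lambda$, so there are at most $n_B$ of them. Likewise, each coordinate belongs to the set $G$ of at most $1+\ell/\log_2H$ steps of kind (C). Since $|G|\ge2$, there are at most $\frac d2(1+\ell/\log_2H)$ such steps. In particular, the path is finite.

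To obtain the budget $n_C$, it remains to find at most $k$ coordinates that together meet the set $G$ of every (C)-step.

**Step 4: the mass attached to a (C)-step.** Call an event *negligible* if its $\mu$-mass is $O_d(\eta)$. Write $X\lesssim X'$ if $X\setminus X'$ is negligible. At a (C)-step with edge $ij$, put
$$Y_c=F_c\setminus A\quad(c\in[d]),\qquad Z=E(z)\setminus(F_i\cap F_j).$$
Along the path, $A$ grows and $U_c(b_c)$ shrinks. So each $Y_c$ shrinks. We claim:

1. $Z\lesssim Y_i\cup Y_j$, and $\mu(Z)\ge2(W-1)-O_d(\eta)$.
2. If $c\notin G$, then $Y_c\cap Z$ is negligible.
3. If $c\notin G$ and $c'\in G$, then $Y_c\lesssim Y_{c'}$.

For claim 1, no vertex is adjacent to both $i$ and $j$. So (5) gives $E(z)\subseteq\bigcup_cF_c\lesssim F_i\cup F_j$. Since $Z$ misses $A$, the first assertion follows. Moreover, $Z$ is the union of $E(z)\setminus F_i$ and $E(z)\setminus F_j$. Each has mass at least $W-1-\theta$, and their intersection is negligible.

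For claim 2, (5) gives $F_c\lesssim F_i\cap F_j$.

For claim 3, $c'$ is non-isolated and fails to be adjacent to one of $i,j$, say $i$. Then (5) gives $F_c\lesssim F_i\lesssim F_{c'}$.

**Step 5: one coordinate accounts for all overlaps with the past.** Superscripts now index the (C)-steps in time order. We show that each (C)-step $u$ has a coordinate $c(u)\in G^u$ such that
$$t<u\ \text{ and }\ c(u)\notin G^t\quad\Longrightarrow\quad Z^t\cap Z^u\text{ is negligible.} \tag{6}$$

Let $ij$ be the edge chosen at step $u$. If some earlier $G^s$ contains exactly one of $i,j$, take the last such $s$, and name the endpoints so that $j\in G^s$ and $i\notin G^s$. Otherwise name them arbitrarily. Put $c(u)=j$.

Let $t<u$ and $j\notin G^t$. By claim 1, it suffices to show that $Y_i^u$ and $Y_j^u$ both meet $Z^t$ negligibly. For $Y_j^u\subseteq Y_j^t$ this is claim 2. If $i\notin G^t$, the same argument applies to $Y_i^u$.

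If $i\in G^t$, then $s$ exists and $t\le s$. Also $t\ne s$, because $j\in G^s$. Claim 3 at step $s$ gives
$$Y_i^u\subseteq Y_i^s\lesssim Y_j^s\subseteq Y_j^t,$$
and claim 2 at step $t$ completes the proof of (6).

**Step 6: at most $k$ coordinates are needed.** If there is no (C)-step, we are done. Otherwise let $u_1$ be the last one. Given $u_1,\dots,u_a$, let $u_{a+1}$ be the last (C)-step whose set $G$ avoids $c(u_1),\dots,c(u_a)$, if there is one.

The selected times decrease and the selected coordinates are distinct. So the selection ends with some $n\le d$, and $c(u_1),\dots,c(u_n)$ meet the set $G$ of every (C)-step.

By (6), the events $Z^{u_1},\dots,Z^{u_n}\subseteq E(z)$ have negligible pairwise intersections. Claim 1 therefore gives $2n(W-1)\le W+O_d(\eta)$, that is,
$$B<W\le\frac{2n}{2n-1}+O_d(\eta).$$
Since $B>B_{k+1}$, a sufficiently small $\eta$ forces $n\le k$. The path thus has at most $n_C$ steps of kind (C), and the algorithm refutes $z$. ∎
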